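\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\ \itshape}{\par\medskip}
\newcommand{\E}{\mathbb{E}}

\newcommand{\ThmMain}{For every integer $2\le K\le\log n$, an MIS can be computed deterministically in the broadcast congested clique, with unrestricted local computation, in
\[
O\!\left(K\log n+\frac{\log^2\Delta}{\log K\cdot\log\log n}\right)\ \text{rounds.}
\]}
\newcommand{\ThmPoly}{For every integer $2\le K\le\log n$, an MIS can be computed deterministically in the broadcast congested clique in $O(K\log n+\log^2\Delta/\log K)$ rounds, with local computation polynomial in $n$.}
\newcommand{\ThmArb}{Theorems~\ref{thm:main} and~\ref{thm:poly} hold with the arboricity $\alpha$ of the input graph in place of $\Delta$. The nodes need not know $\alpha$.}
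\newcommand{\ThmLower}{Let $4\le s\le\frac12\log n$, and let each node $v$ privately hold an arbitrary set $B_v\subseteq\{0,1\}^s$ with $|B_v|\le 2^s/8$. A deterministic broadcast congested clique protocol in which all nodes output a common seed that lies in at most $n/4$ of these sets needs $\Omega(s/\log\log n)$ rounds.}

\title{Reusing Derandomized Samples:\\ Faster Deterministic MIS in the Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic algorithms for the maximal independent set (MIS) problem in the \emph{broadcast congested clique}, where in each round each of the $n$ nodes sends one $O(\log n)$-bit message to everyone. Censor-Hillel, Parter and Schwartzman (2016) gave a bound of $O(\log\Delta\log n)$ rounds, where $\Delta$ is the maximum degree. To our knowledge it has since been improved only in models that allow different messages for different recipients.

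We compute an MIS deterministically in $O(\log n+\log^2\Delta/\log\log n)$ broadcast rounds. For $\Delta\le 2^{O(\sqrt{\log n\log\log n})}$ this is $O(\log n)$, the bound of Luby's randomized algorithm. With another choice of a parameter, the same algorithm takes $O((\log n/\log\log n)^2)$ rounds on every graph. These bounds use the unrestricted local computation of the model. With polynomial local computation we obtain $O(\log n+\log^2\Delta)$ and $O(\log^2 n/\log\log n)$ rounds. In our bounds, $\Delta$ can be replaced by the arboricity.

The main idea is to share one expensive seed search among many phases, each of which then takes $O(1)$ rounds. We also prove that our seed search, viewed as a problem on arbitrary private inputs, is optimal for seeds of up to $\frac12\log n$ bits.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
In the broadcast congested clique, each node of an $n$-node graph knows its neighbors, and in every round it writes $O(\log n)$ bits on a blackboard that all nodes read. Distances play no role in this model. The only obstacle is that a node of high degree can reveal very little of its neighborhood. Randomization overcomes this obstacle easily for the maximal independent set (MIS) problem: the algorithms of Luby~\cite{Lub86} and of Alon, Babai and Itai~\cite{ABI86} take $O(\log n)$ rounds.

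Censor-Hillel, Parter and Schwartzman~\cite{CPS16} showed how to derandomize in this setting. In each phase of a randomized algorithm, the nodes agree on a good seed by the method of conditional expectations, fixing one bit at a time. Their main theorem gives a deterministic bound of $O(\log\Delta\log n)$ rounds, the product of the number of phases and the seed length.\footnote{As written, the last step of their algorithm collects the remaining edges by Lenzen's routing~\cite{Len13}, which is a unicast procedure. Running $O(\log n)$ phases instead, as their CONGEST algorithm does, gives $O(\log^2 n)$ rounds with broadcasts alone. We compare with the stated bound. Our algorithms use only broadcasts.}

In the \emph{unicast} congested clique, a node may send a different message to every other node. It can therefore report on $n$ candidate seeds at once, and the cost of the seed search can be removed~\cite{CPS16,CDP20}. A broadcasting node has no such option. We ask whether the seed length must then be paid for in every phase, and we show that it need not be.

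\subsection{Our Contribution}
\paragraph{Maximal independent set.}
A phase of Luby's algorithm needs a sample of nodes that meets most neighborhoods in neither too many nor too few nodes. We treat these two requirements separately.

The upper bounds survive the deletion of nodes, so they can be prepared ahead of time. With one seed search we construct a whole family of samples. The family covers each node a prescribed number of times, and almost every node sees few neighbors in \emph{every} sample.

The lower bounds do not survive deletions, so each phase must select a sample afresh. A node cannot report how well each sample serves it, as there are too many samples. But once the upper bounds hold, the quality of a sample is measured, up to a constant factor, by a weighted count of the edges incident to it. These edges are also known to their sampled endpoints. Hence one number from each node evaluates all samples at once. Inside the selected sample, a seed of $O(\log\log n)$ bits suffices, and we find it in $O(1)$ rounds.

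The family stays useful until degrees drop by some factor $K$. We measure progress by a high moment of the degree sequence, and this limits the number of rebuilds to $O(\log\Delta/\log K)$.

\begin{theorem}\label{thm:main}
\ThmMain
\end{theorem}

The choices $K=2$ and $K=\lceil\sqrt{\log n}\,\rceil$ give the following bounds.

\begin{corollary}\label{cor:main}
With unrestricted local computation, the deterministic round complexity of MIS in the broadcast congested clique is
\begin{enumerate}
\item $O(\log n+\log^2\Delta/\log\log n)$, which is $O(\log n)$ if $\Delta\le 2^{O(\sqrt{\log n\log\log n})}$;
\item $O(\log^{3/2}n+(\log\Delta/\log\log n)^2)$, which is always $O((\log n/\log\log n)^2)$.
\end{enumerate}
\end{corollary}

The bound of~\cite{CPS16} is $O(\log n)$ only for constant $\Delta$. Corollary~\ref{cor:main} improves on it whenever $\Delta$ is unbounded. The gain is a factor of order $\log\Delta$ as long as $\log\Delta\le\sqrt{\log n\log\log n}$. For polynomial degrees it is smaller, of order $(\log\log n)^2$.

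One step in the proof of Theorem~\ref{thm:main} finds a small sample space by exhaustive search. An explicit construction can take its place, at the price of a factor $\log\log n$ in the second term.

\begin{theorem}\label{thm:poly}
\ThmPoly
\end{theorem}

A preliminary degree reduction extends both theorems to sparse graphs with large degrees.

\begin{theorem}\label{thm:arb}
\ThmArb
\end{theorem}

\paragraph{The cost of a seed search.}
We find a good $s$-bit seed in $O(1+s/\log\log n)$ rounds. No general-purpose procedure does better, so the reuse of samples cannot be replaced by a faster black-box search.

\begin{theorem}\label{thm:lower}
\ThmLower
\end{theorem}

The inputs here are private sets rather than a graph. Theorem~\ref{thm:lower} is therefore not a lower bound for MIS.

\subsection{Related Work}
\paragraph{MIS in the congested clique.}
The closest work is~\cite{CPS16}, which derandomizes the algorithm of Ghaffari~\cite{Gha16}. We know of no later improvement of its deterministic bound in the broadcast model. In that model, Assadi, Kol and Zhang~\cite{AKZ22} proved that $\Omega(\log\log n)$ rounds are needed, even with randomization.

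Faster algorithms are known in the unicast model, and we do not improve on them. The $O(\log^2\Delta)$ bound in the conference version of~\cite{CPS16} is for that model. Czumaj, Davies and Parter~\cite{CDP20} obtained $O(\log\Delta)$ rounds deterministically, and Ghaffari et al.~\cite{GGK18} obtained $O(\log\log\Delta)$ rounds with randomization. The idea of sparsifying deterministically before a Luby step appears in~\cite{CDP20}, where the sparsification is computed anew for each step.

\paragraph{Deterministic MIS in general networks.}
In CONGEST, Faour et al.~\cite{FGGKR23} compute an MIS in $O(\log^2\Delta\,\log\log\Delta\,\log n)$ rounds. In LOCAL, Ghaffari and Grunau~\cite{GG24} need $\widetilde O(\log^{5/3}n)$ rounds. The latter algorithm uses large messages and does not carry over to our model.

\paragraph{Derandomization techniques.}
Our analysis of a single marking step follows Luby~\cite{Lub86,Lub93}. The distributed use of conditional expectations, the fixing of seed bits in blocks, and the weighting of nodes in the objective all appear in~\cite{CPS16}. Our family of samples is a weighted relative of the frugal colorings of Hind, Molloy and Reed~\cite{HMR97}. Its short seed comes from Newman's sampling argument~\cite{New91}, and its explicit version uses the gradually increasing independence of Celis et al.~\cite{CRSW13}. Degree reduction for graphs of low arboricity is due to Barenboim et al.~\cite{BEPS16}. Fischer, Giliberti and Grunau~\cite{FGG23} gave a deterministic version for massively parallel computation. The proof of Theorem~\ref{thm:lower} sparsifies mixed strategies as in Lipton and Young~\cite{LY94}.

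\section{Preliminaries and Notation}
The input graph $G$ has node set $\{1,\dots,n\}$, and each node knows $n$, its own ID and the IDs of its neighbors. The nodes learn $\Delta$ in one round. An object is \emph{public} if all nodes know it. Logarithms are binary, and $\ell=\lceil\log n\rceil$. We assume that $n$ exceeds a suitable constant. For numbers $w_v$ indexed by nodes, we write $w(X)=\sum_{v\in X}w_v$.

We use Hoeffding's inequality in the following form. The average of $m$ independent $[0,1]$-valued random variables exceeds its mean by more than $\varepsilon$ with probability at most $e^{-2\varepsilon^2m}$, and the same holds for the lower tail.

\paragraph{Small sample spaces.}
Seeds are always drawn uniformly. The first construction is not explicit.

\begin{lemma}[after \cite{New91}]\label{lem:newman}
Let $E_1,\dots,E_M$ be events in a finite probability space $\Omega$, let $0<\delta\le1/2$, and let $s=\lceil\log(\delta^{-2}\ln(4M))\rceil$. There is a map $\omega:\{0,1\}^s\to\Omega$ such that $|\Pr_y[\omega(y)\in E_i]-\Pr[E_i]|\le\delta$ for all $i$.
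\end{lemma}
\begin{proof}
Draw the values of $\omega$ independently from $\Omega$. By Hoeffding's inequality, some condition fails with probability at most $2M\cdot(4M)^{-2}<1$.
\end{proof}

If the space and the events are public, then all nodes obtain the same map without communication, by taking the lexicographically first one. The second construction is explicit.

\begin{lemma}[\cite{NN93,AGHP92}]\label{lem:almost}
For all $m\ge4$, $k\ge1$ and $0<\varepsilon\le1/2$, a seed of $s=O(k+\log(1/\varepsilon)+\log\log m)$ bits can be expanded, in time polynomial in $m$ and $s$, into $m$ bits such that any set of at most $k$ of them is within total variation distance $\varepsilon$ of uniform.
\end{lemma}

\begin{corollary}\label{cor:marks}
Let $\rho_u\in[0,1]$ be public numbers and let $n^{-O(1)}\le\delta\le1/2$. A seed of $O(\log(1/\delta)+\log\log n)$ bits explicitly defines a set of \emph{marked} nodes such that each node $u$ is marked with probability $\rho_u\pm\delta$, and any two distinct nodes $u,u'$ are both marked with probability $\rho_u\rho_{u'}\pm\delta$.
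\end{corollary}
\begin{proof}
Give each node $r=\lceil\log(4/\delta)\rceil$ bits from Lemma~\ref{lem:almost}, with $k=2r$ and $\varepsilon=\delta/2$. Mark $u$ if its bits encode an integer smaller than $2^r\rho_u$. Each error is at most $2\cdot2^{-r}+\varepsilon\le\delta$.
\end{proof}

\paragraph{The method of conditional expectations.}
Conditional expectations are needed only to low precision, so a single message can carry many of them.

\begin{lemma}\label{lem:seed}
Let $1\le s=O(\log n)$ and $1\le1/\eta=O(\log n)$. Suppose that each node $v$ knows a function $g_v$ on $\{0,1\}^s$ whose values are nonnegative integers bounded by $n^{O(1)}$, and let $g=\sum_v g_v$. In $O(1+s/\log\log n)$ rounds the nodes can agree on a seed $y$ with $g(y)\le(1+\eta)\E[g]$. If each $g_v$ can be evaluated in polynomial time, the local computation is polynomial.
\end{lemma}
\begin{proof}
Fix the seed in blocks of at most $\lfloor\frac12\log\log n\rfloor$ bits. For each of the at most $\sqrt{\log n}$ values of the next block, $v$ computes the expectation of $g_v$ conditioned on this value and on the earlier blocks. It does so by enumerating at most $2^s=n^{O(1)}$ seeds. The result is zero or lies in $[2^{-s},n^{O(1)}]$. A nonzero result is rounded up to an integer power of $1+\eta/(2s)$. The exponent has absolute value $O(\log^3n)$, so all the results of $v$ fit in $O(\sqrt{\log n}\log\log n)$ bits. They are broadcast in one round.

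All nodes choose the first value of the block that minimizes the sum of the rounded results. A minimum is at most an average, so the conditional expectation of $g$ grows by a factor of at most $1+\eta/(2s)$. Over all blocks the factor is at most $e^{\eta/2}\le1+\eta$.
\end{proof}

\section{Deterministic MIS}
A node is \emph{undecided} if neither it nor any of its neighbors has joined the MIS. We denote the current set of undecided nodes by $U$. Our algorithms repeatedly add an independent subset of $U$ to the MIS. The new members announce themselves, and then their neighbors do, so $U$ remains public. When $U$ is empty, the output is a maximal independent set.

\subsection{An algorithm with constant-round phases}\label{sec:main}
\begin{restated}{thm:main}
\ThmMain
\end{restated}

If $\Delta\le\log n$, the nodes broadcast the whole graph in $\Delta$ rounds and compute the same MIS locally. If $K<16$, we use $K=16$. We may thus assume
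\[
16\le K\le\log n<\Delta .
\]

\paragraph{The challenge.}
We want to derandomize Luby steps inside samples of polylogarithmic degree, where seeds are short. There are three difficulties.
\begin{enumerate}
\item[(C1)] Constructing a sample takes a long seed, and a few phases may remove all of its nodes.
\item[(C2)] If many samples are constructed together, a node lacks the bandwidth to say which ones still serve it.
\item[(C3)] The right sampling rates change as degrees fall, and different degrees fall at different speeds.
\end{enumerate}

\paragraph{Epochs and weights.}
The algorithm runs in \emph{epochs}, each made of many \emph{phases}. An epoch begins with each undecided node broadcasting its degree in $G[U]$. Nodes of degree zero join the MIS. Let $H$ be the graph induced by the remaining undecided nodes. Throughout the epoch, $N(v)$ and $D_v=|N(v)|\ge1$ refer to $H$, while $U$ keeps shrinking. Define
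\[
p=\left\lceil\frac{\log n}{\log\Delta}\right\rceil,\qquad w_v=D_v^{\,p+1},\qquad \Phi=\sum_{v\in V(H)}w_v .
\]
We call $w_v$ the \emph{weight} of $v$ and $\Phi$ the \emph{potential}. Both are public. The large exponent is our answer to (C3), as Lemma~\ref{lem:epoch} will show. Since $\Delta^p\le n\Delta\le n^2$, we have
\begin{equation}\label{eq:sizes}
K^p\le n^2,\qquad w_v\le n^3,\qquad \Phi\le n^4 .
\end{equation}

\paragraph{Tool 1: A balanced family of samples.}
Let $f=\ell^5$. Let $q_u$ be the largest power of two that is at most $\max\{1,D_u/f\}$, and let $x_u=q_u/D_u$. Then
\begin{equation}\label{eq:x}
\frac1{2f}<x_u\le1,\qquad\text{and}\qquad x_u\le\frac1f\ \text{ if } q_u>1 .
\end{equation}
Let $Q=\max_u q_u\le\Delta$. A \emph{labeling} is a map $h:V(H)\to\{0,\dots,Q-1\}$. It defines the \emph{samples}
\[
S_z=\{u\in V(H): h(u)\equiv z \pmod{q_u}\},\qquad z=0,\dots,Q-1 .
\]
Whatever the labeling, \emph{node $u$ belongs to exactly a $1/q_u$ fraction of the samples}. For nodes $u,v$ of $H$, put
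\[
a_{uv}=\frac{q_u}{\max\{D_u,D_v\}} .
\]
Thus $a_{uv}\le x_u$, with equality if $D_u\ge D_v$.

\begin{definition}
The \emph{load} of sample $z$ on $v$ is $L_z(v)=\sum_{u\in N(v)\cap S_z}a_{uv}$. Node $v$ is \emph{balanced} if $L_z(v)\le3$ for every $z$. It is \emph{safe} if $v$ and all nodes of $N(v)$ are balanced.
\end{definition}

These notions depend only on $H$ and $h$, so they do not change during the epoch. This addresses (C1).

\begin{lemma}\label{lem:label}
In $O((\log\Delta+p\log K)/\log\log n)$ rounds the nodes can agree on a labeling under which the unsafe nodes have total weight at most $K^{-p}\Phi$.
\end{lemma}
\begin{proof}
Each node knows $W_v=w_v+w(N(v))\le n^4$. For every labeling,
\begin{equation}\label{eq:W}
w(\text{unsafe nodes})\le\sum_{v\text{ unbalanced}}W_v,\qquad\text{and}\qquad\sum_vW_v\le(\Delta+1)\Phi .
\end{equation}

Let $h$ be uniformly random. Fix $v$, $z$ and an arbitrary set $C\subseteq V(H)$ of $D_v$ nodes. For $u\in C$, let $X_u=a_{uv}$ if $u\in S_z$ and $X_u=0$ otherwise. These variables are independent, and
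\[
\sum_{u\in C}\E[X_u]=\sum_{u\in C}\frac1{\max\{D_u,D_v\}}\le1 .
\]
If $q_u>1$, then $fX_u\in[0,1]$ by~\eqref{eq:x}. Hence $2^{fX_u}\le1+fX_u$ and $\E[2^{fX_u}]\le e^{f\E[X_u]}$. The last inequality also holds if $q_u=1$, because $X_u$ is then constant. Markov's inequality gives $\Pr[\sum_{u\in C}X_u>3]\le(e/8)^f\le2^{-f}$.

Let $E_{v,C}$ be the event that this sum exceeds $3$ for some $z$, and let $\delta=K^{-p}/(4(\Delta+1))$. By~\eqref{eq:sizes}, $\delta\ge1/(4n^3)$, so $\Pr[E_{v,C}]\le n2^{-f}\le\delta$. There are at most $n^{\Delta+1}$ such events. They are public, because they depend only on the degrees and not on the edges of $H$. Lemma~\ref{lem:newman} gives a public map from seeds to labelings under which each event has probability at most $2\delta$. The seed length is
\[
O(\log(1/\delta)+\log\Delta+\log\log n)=O(\log\Delta+p\log K)=O(\log n).
\]

Node $v$ is unbalanced exactly when $E_{v,N(v)}$ occurs. Let $g_v=W_v$ in that case and $g_v=0$ otherwise. Lemma~\ref{lem:seed} with $\eta=1$ finds a seed with $g\le4\delta(\Delta+1)\Phi=K^{-p}\Phi$. The claim follows from~\eqref{eq:W}.
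\end{proof}

\paragraph{Tool 2: Evaluating all samples at once.}
For $v\in V(H)$, define
\[
\sigma(v)=\sum_{u\in N(v)\cap U}\frac1{\max\{D_u,D_v\}},\qquad
\sigma_z(v)=\sum_{u\in N(v)\cap U\cap S_z}a_{uv} .
\]
Since $u$ lies in a $1/q_u$ fraction of the samples, $\sigma(v)$ is the average of $\sigma_z(v)$ over $z$. This is true for every $U$, however it was produced. Also, $\sigma_z(v)\le L_z(v)$.

\begin{definition}
A node $v$ is \emph{active} if it is undecided, it is safe, and $\sigma(v)\ge1/K$. The set of active nodes is denoted by $A$.
\end{definition}

During an epoch $A$ can only shrink. After the labeling is chosen, every node announces whether it is balanced. From then on, each node can tell whether it is active. The next lemma addresses (C2).

\begin{lemma}\label{lem:select}
In $O(1)$ rounds the nodes can make $A$ public and agree on an index $z$ with
\[
F_z:=\sum_{v\in A}w_v\,\sigma_z(v)\ \ge\ \frac{w(A)}{2K}.
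\]
\end{lemma}
\begin{proof}
First, each node announces whether it is active. The average of $F_z$ over $z$ is $\sum_{v\in A}w_v\sigma(v)\ge w(A)/K$. Exchanging the order of summation gives
\[
F_z=\sum_{u\in U\cap S_z}c_u,\qquad\text{where}\quad c_u=\sum_{v\in N(u)\cap A}w_v\,a_{uv}.
\]
Node $u$ knows $c_u$, and this number does not depend on $z$. It is zero or lies in $[1/n,n^4]$. Each $u\in U$ broadcasts $c_u$, rounded down to an integer power of two if it is nonzero. Every node now has the same estimate of each $F_z$, lying in $[F_z/2,F_z]$. All nodes choose the first index with the largest estimate.
\end{proof}

\paragraph{Tool 3: A Luby step with a short seed.}
A large value of $F_z$ could in principle come from a few nodes with many sampled neighbors. Balance rules this out, and it also limits conflicts inside the sample.

\begin{lemma}\label{lem:phase}
In $O(1)$ rounds the nodes can find an independent set $I\subseteq U$ such that the active nodes with no neighbor in $I$ have total weight at most $\left(1-\frac1{1536K}\right)w(A)$.
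\end{lemma}
\begin{proof}
Take $z$ from Lemma~\ref{lem:select} and let $S=U\cap S_z$.

Each $v\in A$ sorts $N(v)\cap S$ by ID. Let $T_v$ be the shortest prefix with $x(T_v)\ge1$, or the whole set if there is no such prefix. Write $t_v=x(T_v)$. Since $a_{uv}\le x_u\le1$ and $\sigma_z(v)\le L_z(v)\le3$, we have
\[
\sigma_z(v)/3\le\min\{1,\sigma_z(v)\}\le t_v\le2 .
\]
Node $v$ broadcasts the largest ID in $T_v$, if there is one. Each $u\in S$ then knows which sets $T_v$ contain it, and it computes $b_u=\sum_{v\in A:\,u\in T_v}w_v$. Let
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{u\in S}b_ux_u=\sum_{v\in A}w_vt_v\ \ge\ \frac{F_z}3\ \ge\ \frac{w(A)}{6K}.
\end{equation}

Order the nodes by $D_u$, breaking ties by ID. Let $N^+(u)$ be the set of nodes of $N(u)\cap S$ that come after $u$. If $b_u>0$, then $u$ has a safe neighbor and is therefore balanced. In that case
\begin{equation}\label{eq:out}
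x(N^+(u))=\sum_{u'\in N^+(u)}a_{u'u}\le L_z(u)\le3 .
\end{equation}

Mark the nodes of $S$ by Corollary~\ref{cor:marks}, with $\rho_u=x_u/32$ and $\delta=(64f)^{-2}$. The seed has $O(\log\log n)$ bits. By~\eqref{eq:x}, $\delta\le\rho_u/2$ and $\delta\le\rho_u\rho_{u'}$. Hence, for $u\ne u'$,
\[
\Pr[u\text{ is marked}]\ge\frac{x_u}{64},\qquad
\Pr[u\text{ and }u'\text{ are marked}]\le\frac{x_ux_{u'}}{512}.
\]
Call $u$ \emph{blocked} if $u$ and some node of $N^+(u)$ are both marked. Let $I$ consist of the marked nodes that are not blocked. This set is independent. Consider the cost
\[
g=\sum_{v\in A}w_v\cdot\mathbf 1[T_v\text{ has no marked node}]+\sum_{u\in S}b_u\cdot\mathbf 1[u\text{ is blocked}].
\]
If $v\in A$ has no neighbor in $I$, then $T_v$ contains no marked node or contains a blocked node. In both cases $w_v$ is counted in $g$. So $g$ is an upper bound on the weight in the statement. Each summand is known, as a function of the seed, to the node that indexes it.

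By inclusion--exclusion, $T_v$ has a marked node with probability at least $t_v/64-t_v^2/1024\ge7t_v/512$. By~\eqref{eq:out}, a node with $b_u>0$ is blocked with probability at most $3x_u/512$. With~\eqref{eq:Gamma}, this gives
\[
\E[g]\le w(A)-\frac{7\Gamma}{512}+\frac{3\Gamma}{512}\le\left(1-\frac1{768K}\right)w(A).
\]
Apply Lemma~\ref{lem:seed} with $\eta=1/(1536K)$. In $O(1)$ rounds it finds a seed with $g\le(1+\eta)(1-2\eta)w(A)\le(1-\eta)w(A)$.
\end{proof}

\paragraph{Algorithm description.}
After the degrees are exchanged, an epoch computes a labeling by Lemma~\ref{lem:label}. It then runs $\lceil1536Kp\ln K\rceil$ phases, all with this labeling. Each phase applies Lemma~\ref{lem:phase} and adds $I$ to the MIS. Epochs are repeated until $U$ is empty. Appendix~\ref{sec:code} lists the steps.

\paragraph{Analysis.}
Few nodes, by weight, are unsafe or are still active when the epoch ends. Any other undecided node has lost most of its degree, or most of its remaining neighbors started the epoch with a much higher degree. The potential accounts for both possibilities.

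\begin{lemma}\label{lem:epoch}
If an epoch has potential $\Phi$, then the next epoch has potential $\Phi'\le K^{-p/2}\Phi$.
\end{lemma}
\begin{proof}
Consider the end of the epoch, and let $d_v\le D_v$ be the degree of $v$ in $G[U]$. Then $\Phi'=\sum_{v\in U}d_v^{\,p+1}$. By Lemma~\ref{lem:label}, the unsafe nodes contribute at most $K^{-p}\Phi$. Since $A$ only shrinks, Lemma~\ref{lem:phase} shows that the active nodes contribute at most
\[
\left(1-\frac1{1536K}\right)^{1536Kp\ln K}\Phi\le K^{-p}\Phi .
\]

Every other node $v\in U$ has $\sigma(v)<1/K$. Suppose $d_v\ge1$. The $d_v$ numbers $1/\max\{D_u,D_v\}$ with $u\in N(v)\cap U$ have average $\sigma(v)/d_v$. By convexity of $t\mapsto t^{-p}$,
\[
\sum_{u\in N(v)\cap U}\max\{D_u,D_v\}^p\ \ge\ d_v\left(\frac{d_v}{\sigma(v)}\right)^p\ \ge\ K^p\,d_v^{\,p+1}.
\]
These nodes therefore contribute at most
\[
K^{-p}\sum_{v\in V(H)}\sum_{u\in N(v)}\left(D_u^p+D_v^p\right)=2K^{-p}\Phi .
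\]
Altogether $\Phi'\le4K^{-p}\Phi$, which is at most $K^{-p/2}\Phi$ because $K\ge16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The potential starts at no more than $n^4$, and it is at least $1$ while $H$ is nonempty. By Lemma~\ref{lem:epoch}, and since $p\log K\le2\log n$, the number of epochs is at most
\begin{equation}\label{eq:epochs}
1+\frac{8\log n}{p\log K}\ \le\ \frac{10\log n}{p\log K}\ \le\ \frac{10\log\Delta}{\log K}.
\end{equation}
By Lemmas~\ref{lem:label} and~\ref{lem:phase}, an epoch takes $O(Kp\log K+\log\Delta/\log\log n)$ rounds. Multiply the first term by the middle expression in~\eqref{eq:epochs}, and the second term by the last expression. This gives the stated bound.
\end{proof}

\subsection{An algorithm with polynomial local computation}
\begin{restated}{thm:poly}
\ThmPoly
\end{restated}

All steps of Section~\ref{sec:main} run in polynomial time, except for the use of Lemma~\ref{lem:newman} in Lemma~\ref{lem:label}. We replace that step by fixing the bits of the labels in stages, with more independence in later stages, as in~\cite{CRSW13}.

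\begin{lemma}\label{lem:explicit}
A labeling under which the unsafe nodes have total weight at most $K^{-p}\Phi$ can be found in $O(\log\Delta+p\log K)$ rounds with polynomial local computation.
\end{lemma}
\begin{proof}
Let $J=\log Q$ and $j_u=\log q_u$. Then $u\in S_z$ if and only if $h(u)$ and $z$ agree in bit positions $0,\dots,j_u-1$. For a node $v$, an index $z$, a neighbor $u\in N(v)$ and $0\le j\le J$, define
\[
X_u^j=a_{uv}\,2^{-\min\{j,j_u\}}\cdot\mathbf 1[h(u)\text{ and }z\text{ agree in positions }j,\dots,j_u-1].
\]
The condition is vacuous if $j\ge j_u$. Let $L_z^j(v)=\sum_{u\in N(v)}X_u^j$. This depends only on positions $j$ and above, and we have $L_z^J(v)\le1$ and $L_z^0(v)=L_z(v)$.

Start with $j=J$. While $j>0$, a \emph{stage} sets $i=\lfloor j/2\rfloor$, fixes positions $i,\dots,j-1$ of all labels, and replaces $j$ by $i$. The number of stages is $O(\log\log n)$, and in particular at most $\ell$. Node $v$ \emph{fails} in a stage if some $z$ satisfies $L_z^j(v)\le2$ and $L_z^i(v)>L_z^j(v)+1/\ell$. A node that never fails has all its loads at most $2$, so it is balanced.

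Consider one stage. Let
\[
\Lambda=\lceil\log(4\ell\Delta(\Delta+1)K^p)\rceil=O(\log\Delta+p\log K)=O(\log n),
\]
and let $k$ be the least even integer with $k(i+\log\ell)\ge2\Lambda$. Since $i\le\Lambda$ and $\log\ell\le\Lambda$, we have $k(i+\log\ell)=O(\Lambda)$. In particular, $k\le\ell/2$ for large $n$. Each label receives $j-i\le i+1$ new bits. Generate them by Lemma~\ref{lem:almost}, so that any $k(i+1)$ bits are within distance
\[
\varepsilon=2^{-\Lambda-1}(\ell\,2^{i+2})^{-k}
\]
of uniform. The seed length is $O(\Lambda)$.

Fix $v$ and $z$ with $L_z^j(v)\le2$. Let $Y_u=X_u^i-X_u^j$ and $Y=\sum_uY_u$. We have $Y_u=0$ unless $j_u>i$ and $X_u^j>0$, so we restrict attention to such $u$. For them, $X_u^i\in\{0,\beta_u\}$, where $\beta_u=a_{uv}2^{-i}$. By~\eqref{eq:x},
\[
|Y_u|\le\beta_u\le\beta:=2^{-i}/f,\qquad\text{and}\qquad\sum_u\beta_u\le2^{j-i}L_z^j(v)\le2^{i+2}.
\]

Suppose first that the new bits are fully independent and uniform. Then the $Y_u$ are independent with mean zero, and $|\E[Y_u^m]|\le\beta^{m-2}\E[Y_u^2]\le\beta^{m-1}X_u^j$ for $m\ge2$. Expand $Y^k$, and group the monomials by the partition of the $k$ factors according to equal indices. A partition with a singleton contributes zero. Any other partition has $r\le k/2$ parts and contributes at most $\beta^{k-r}2^r\le(2\beta)^{k/2}$. There are at most $k^k$ partitions, so $\E[Y^k]\le(2k^2\beta)^{k/2}$.

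Now use the generated bits. A monomial $Y_{u_1}\cdots Y_{u_k}$ depends on at most $k(i+1)$ bits, so its expectation changes by at most $2\varepsilon\beta_{u_1}\cdots\beta_{u_k}$. Thus $\E[Y^k]$ grows by at most $2\varepsilon\,2^{(i+2)k}$. Markov's inequality and $f=\ell^5$ give
\[
\Pr[Y>1/\ell]\le(2k^2\ell^2\beta)^{k/2}+2\varepsilon(\ell\,2^{i+2})^k\le(2^{-i}/\ell)^{k/2}+2^{-\Lambda}\le2\cdot2^{-\Lambda}.
\]
By a union bound over $z$, node $v$ fails with probability at most $2\Delta2^{-\Lambda}$.

Apply Lemma~\ref{lem:seed} with $\eta=1$, where $g_v=W_v$ if $v$ fails and $g_v=0$ otherwise. By~\eqref{eq:W}, the resulting cost is at most $4\Delta(\Delta+1)2^{-\Lambda}\Phi\le K^{-p}\Phi/\ell$. Summing over the stages and using~\eqref{eq:W} again bounds the unsafe weight by $K^{-p}\Phi$. Each stage takes $O(\Lambda/\log\log n)$ rounds and polynomial time, so the total is $O(\Lambda)$ rounds.
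\end{proof}

With Lemma~\ref{lem:explicit}, an epoch takes $O(Kp\log K+\log\Delta)$ rounds. Theorem~\ref{thm:poly} now follows from~\eqref{eq:epochs}.

\subsection{An algorithm for graphs of low arboricity}
\begin{restated}{thm:arb}
\ThmArb
\end{restated}

\begin{proof}
We first partition the nodes into layers, as in~\cite{BE10}. The nodes that have no layer yet broadcast their degrees in the subgraph they induce. Those whose degree is at most twice the average form the next layer. They are at least half of the remaining nodes, so the process takes $O(\log n)$ rounds. Orient each edge toward the later layer, breaking ties by ID. Every subgraph has average degree at most $2\alpha$, so all out-degrees are at most $4\alpha$. Let $\kappa$ be the larger of $\ell$ and the maximum out-degree. One more round makes $\kappa$ public.

Call an undecided node $v$ \emph{heavy} if it has at least $\kappa^3$ undecided neighbors. Let $T_v$ consist of the $\kappa^3$ of them with the smallest IDs. Each heavy node broadcasts the largest ID in $T_v$. Mark the undecided nodes by Corollary~\ref{cor:marks}, with $\rho_u=\kappa^{-2}$ and $\delta=\kappa^{-6}$. A marked node is \emph{blocked} if it has a marked out-neighbor. The marked nodes that are not blocked form an independent set, and they will join the MIS.

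Let $X_v$ and $Z_v$ count the marked and the blocked nodes of $T_v$, respectively. With independent marks, $\E[(X_v-\kappa)^2]$ would be at most $\kappa$. The errors add at most $\delta(\kappa^6+2\kappa^4)\le3$. Hence
\[
\Pr[X_v<\kappa/2]\le\frac{4(\kappa+3)}{\kappa^2}\le\frac5\kappa,\qquad
\E[Z_v]\le\kappa^3\cdot\kappa\cdot2\kappa^{-4}=2 .
\]
Define $g=\sum_{v\text{ heavy}}(\kappa\cdot\mathbf 1[X_v<\kappa/2]+2Z_v)$. Each heavy node contributes at most $9$ in expectation, and it contributes at least $\kappa$ if it stays undecided. Node $v$ knows its indicator as a function of the seed. The terms $Z_v$ are evaluated by the blocked nodes, each of which knows how many sets $T_v$ contain it. Lemma~\ref{lem:seed} with $\eta=1$ therefore multiplies the number of heavy nodes by at most $18/\kappa\le\kappa^{-1/2}$, in $O(\log\kappa/\log\log n)$ rounds and polynomial time.

After $O(\log n/\log\kappa)$ repetitions, which take $O(\log n/\log\log n)$ rounds in total, no heavy node remains. The maximum degree of $G[U]$ is then below $\kappa^3$, and $\log\kappa=O(\log\alpha+\log\log n)$. Run the algorithm of Theorem~\ref{thm:main} or~\ref{thm:poly} on $G[U]$. The additional $O((\log\log n)^2)$ term is absorbed by $K\log n$.
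\end{proof}

\section{A lower bound for seed search}
Lemma~\ref{lem:seed}, with $\eta=1$ and with $g_v$ the indicator of $B_v$, solves the following problem in $O(1+s/\log\log n)$ rounds. We show that this is optimal.

\begin{restated}{thm:lower}
\ThmLower
\end{restated}

We argue backward from the last round. At the end, the transcript determines one good seed. One round earlier, it determines a short list of seeds that is good on average. Each further round removed lengthens the list by a polylogarithmic factor, and no short list is good before communication starts.

\begin{proof}
Consider an $r$-round protocol in which a node has at most $n^c$ possible messages per round, for a constant $c$. We consider only transcripts that occur for some input. The inputs consistent with a transcript $\tau$ of the first few rounds form a product $\prod_v\mathcal F_v(\tau)$. Since all nodes output the same seed, this product structure implies that the full transcript determines the output. In particular $r\ge1$, since a fixed output could lie in all the sets.

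Let $M=\ell^4$ and $\varepsilon=1/(4r)$. Suppose for a contradiction that $M^r\le2^s/8$. Then $M^r\le\sqrt n$ and $r\le s$, so $\varepsilon\ge1/(2\log n)$.

For a list $Y$ of seeds, possibly with repetitions, let $e_v(\tau,Y)$ be the maximum over $B\in\mathcal F_v(\tau)$ of the fraction of entries of $Y$ that lie in $B$. Let $e(\tau,Y)=\frac1n\sum_ve_v(\tau,Y)$. We prove the following by induction on $j=0,\dots,r$.
\begin{quote}
For every transcript $\tau$ of the first $r-j$ rounds, there is a list $Y$ of length $M^j$ with $e(\tau,Y)\le\theta_j:=1/4+2j\varepsilon$.
\end{quote}
For $j=0$, let $Y$ consist of the output. The maximizing sets of the different nodes together form an input consistent with $\tau$, so correctness gives $e(\tau,Y)\le1/4$.

Assume the claim for some $j<r$, and let $\tau$ cover $r-j-1$ rounds. Let $\mathcal M_v$ be the set of messages that $v$ can send next. For $m\in\mathcal M_v$, define $e_{v,m}(Y)$ like $e_v(\tau,Y)$, but maximize only over the sets on which $v$ sends $m$. Every vector $(m_v)\in\prod_v\mathcal M_v$ extends $\tau$ to a transcript. So for every such vector, some list $Y$ of length $M^j$ satisfies $\frac1n\sum_ve_{v,m_v}(Y)\le\theta_j$.

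Take arbitrary distributions $\mu_v$ on $\mathcal M_v$, and draw the messages $m_v$ independently from them. There are at most $2^{s\sqrt n}$ lists of length $M^j$, and $2^{s\sqrt n}\exp(-2\varepsilon^2n)<1$. By Hoeffding's inequality, some vector satisfies
\[
\frac1n\sum_v\E_{m\sim\mu_v}[e_{v,m}(Y)]\le\frac1n\sum_ve_{v,m_v}(Y)+\varepsilon
\]
for all these lists simultaneously. Thus, for every choice of $(\mu_v)$, some list makes the left side at most $\theta_j+\varepsilon$. The left side is linear in the tuple $(\mu_v)$, which ranges over a product of simplices. By the minimax theorem, there is a distribution $\nu$ on lists of length $M^j$ with
\[
\frac1n\sum_v\max_{m\in\mathcal M_v}\E_{Y\sim\nu}[e_{v,m}(Y)]\le\theta_j+\varepsilon .
\]

Draw $Y_1,\dots,Y_M$ independently from $\nu$. We have $n^{c+1}\exp(-2\varepsilon^2M)<1$. So for some outcome, $\frac1M\sum_ie_{v,m}(Y_i)\le\E_{Y\sim\nu}[e_{v,m}(Y)]+\varepsilon$ holds for all $v$ and $m$. Let $Y'$ be the concatenation of these lists. Then $e_v(\tau,Y')\le\max_m\frac1M\sum_ie_{v,m}(Y_i)$, and hence $e(\tau,Y')\le\theta_{j+1}$. This completes the induction.

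For $j=r$ we obtain a list $Y$ of length $M^r\le2^s/8$ with $e(\tau,Y)\le3/4$, where $\tau$ is the empty transcript. But each $B_v$ may contain all entries of $Y$, so $e(\tau,Y)=1$. This contradiction shows that $M^r>2^{s-3}$, that is, $r=\Omega(s/\log\log n)$.
\end{proof}

\section{Discussion}
In the broadcast congested clique, a derandomized Luby phase takes $O(1)$ rounds once a balanced family of samples is available, and the family needs to be rebuilt only when degrees fall. The selection in Lemma~\ref{lem:select} escapes Theorem~\ref{thm:lower} because every edge is known to both of its endpoints. Other local problems whose analysis combines upper bounds that survive deletions with a linear objective may allow the same treatment.

For graphs of polynomial arboricity, we do not obtain $O(\log^{2-\varepsilon}n)$ rounds for any constant $\varepsilon>0$. The obstacle is the factor $K$ in Lemma~\ref{lem:phase}: after degrees have fallen by a factor $K$, the selected sample is only guaranteed to serve an $\Omega(1/K)$ fraction of the active weight. It would be interesting to reduce this loss, or to prove a superlogarithmic deterministic lower bound for MIS in this model.

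\begin{thebibliography}{99}

\bibitem{ABI86} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7(4), 1986.

\bibitem{AGHP92} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms}, 3(3), 1992.

\bibitem{AKZ22} S.~Assadi, G.~Kol, and Z.~Zhang. Rounds vs communication tradeoffs for maximal independent sets. In \emph{FOCS}, 2022. arXiv:2209.09049.

\bibitem{BE10} L.~Barenboim and M.~Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{Distributed Computing}, 22, 2010.

\bibitem{BEPS16} L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider. The locality of distributed symmetry breaking. \emph{J. ACM}, 63(3), 2016.

\bibitem{CRSW13} L.~E. Celis, O.~Reingold, G.~Segev, and U.~Wieder. Balls and bins: Smaller hash families and faster evaluation. \emph{SIAM J. Comput.}, 42(3), 2013.

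\bibitem{CPS16} K.~Censor-Hillel, M.~Parter, and G.~Schwartzman. Derandomizing local distributed algorithms under bandwidth restrictions. arXiv:1608.01689, 2016. Conference version in \emph{DISC}, 2017.

\bibitem{CDP20} A.~Czumaj, P.~Davies, and M.~Parter. Graph sparsification for derandomizing massively parallel computation with low space. In \emph{SPAA}, 2020. arXiv:1912.05390.

\bibitem{FGGKR23} S.~Faour, M.~Ghaffari, C.~Grunau, F.~Kuhn, and V.~Rozho\v{n}. Local distributed rounding: Generalized to MIS, matching, set cover, and beyond. In \emph{SODA}, 2023. arXiv:2209.11651.

\bibitem{FGG23} M.~Fischer, J.~Giliberti, and C.~Grunau. Deterministic massively parallel symmetry breaking for sparse graphs. In \emph{SPAA}, 2023. arXiv:2301.11205.

\bibitem{Gha16} M.~Ghaffari. An improved distributed algorithm for maximal independent set. In \emph{SODA}, 2016.

\bibitem{GGK18} M.~Ghaffari, T.~Gouleakis, C.~Konrad, S.~Mitrovi\'c, and R.~Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. In \emph{PODC}, 2018.

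\bibitem{GG24} M.~Ghaffari and C.~Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. In \emph{FOCS}, 2024.

\bibitem{HMR97} H.~Hind, M.~Molloy, and B.~Reed. Colouring a graph frugally. \emph{Combinatorica}, 17(4), 1997.

\bibitem{Len13} C.~Lenzen. Optimal deterministic routing and sorting on the congested clique. In \emph{PODC}, 2013.

\bibitem{LY94} R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.

\bibitem{Lub86} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.}, 15(4), 1986.

\bibitem{Lub93} M.~Luby. Removing randomness in parallel computation without a processor penalty. \emph{J. Comput. Syst. Sci.}, 47(2), 1993.

\bibitem{NN93} J.~Naor and M.~Naor. Small-bias probability spaces: Efficient constructions and applications. \emph{SIAM J. Comput.}, 22(4), 1993.

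\bibitem{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inf. Process. Lett.}, 39(2), 1991.

\end{thebibliography}

\appendix
\section{Pseudocode for one epoch}\label{sec:code}
We assume $16\le K\le\log n<\Delta$ and use the notation of Section~\ref{sec:main}.

\begin{enumerate}
\item Each $v\in U$ broadcasts its degree $D_v$ in $G[U]$. Nodes with $D_v=0$ join the MIS. If $U$ is now empty, stop.
\item Agree on a labeling $h$ by Lemma~\ref{lem:label} or Lemma~\ref{lem:explicit}. Each node announces whether it is balanced.
\item Repeat $\lceil1536Kp\ln K\rceil$ times:
\begin{enumerate}
\item Each node announces whether it is active.
\item Each $u\in U$ broadcasts its rounded value $c_u$. All nodes choose the first $z$ that maximizes the sum of these values over $U\cap S_z$.
\item Each active node $v$ broadcasts the largest ID in $T_v$. Each $u\in U\cap S_z$ computes $b_u$.
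\item Agree on a marking seed by applying Lemma~\ref{lem:seed} to the cost $g$ of Lemma~\ref{lem:phase}.
\item Marked nodes that are not blocked join the MIS and announce it. Their neighbors announce that they leave $U$.
\end{enumerate}
\end{enumerate}

\end{document}
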